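# Projected Calibration and the Limits of Gaussian Discrepancy Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian projected calibration models a physical system by a Gaussian process and obtains the calibration parameter by $L_2$-projection. The Kennedy–O'Hagan framework instead places a prior on the parameter and a Gaussian process prior on the model discrepancy. We ask whether a suitable discrepancy covariance can make the second approach do the work of the first. It cannot. Every fixed mixture of mean-zero Gaussian discrepancy priors is inconsistent at physical systems arbitrarily close to any system with two best fits, and such systems exist whenever the model outputs form a nonconvex set. We then derive an identity, valid at every sample size, between projected calibration and Plumlee's orthogonal Gaussian process, and we find the large sample limit of the latter's posterior. The limit is a normal mixture with explicit positive weights on all stationary points of the $L_2$ loss, including its maxima. We also obtain a closed form for the projected posterior with exponentially small error, and a sample-size dependent Gaussian discrepancy prior that satisfies an efficient Bernstein–von Mises theorem.

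## 1 Introduction

A computer model $y^s(x,\theta)$ is calibrated by choosing $\theta$ so that the model resembles a physical system $\eta$, which is observed through

$$Y_i=\eta(x_i)+e_i,\qquad i=1,\dots,n .$$

Kennedy and O'Hagan (2001), abbreviated as KO, write $\eta=y^s(\cdot,\theta)+\delta$ and give the discrepancy $\delta$ a Gaussian process prior. This admits any expert prior on $\theta$ and has an explicit marginal likelihood, but it does not identify $\theta$. Tuo and Wu (2015, 2016) therefore take as target the minimizer $\theta^*_\eta$ of the $L_2$ distance between $\eta$ and the model.

Two fully Bayesian approaches to this target have emerged. Xie and Xu (2021) put the Gaussian process on $\eta$, project it, and prove an efficient Bernstein–von Mises (BvM) theorem. The other approach keeps the KO form and alters the covariance of $\delta$. Its main examples are the orthogonal Gaussian process (OGP) of Plumlee (2017) and the scaled Gaussian process of Gu and Wang (2018). Related procedures use a loss-based posterior (Overstall and McGree, 2021) or project the posterior of the discrepancy (Chakraborty et al., 2024).

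The available theory for the second approach concerns point estimates. Tuo (2019) establishes efficiency for a projected kernel closely related to the OGP. Gu, Xie and Wang (2022) obtain a rate slower than $n^{-1/2}$ for the scaled process. Gu and Wang (2018) observe that orthogonality does not separate the minimum of the loss from its other extrema. Wang (2022) proves this for the projected kernel criterion and repairs the point estimate with an $L_2$ penalty. Xie and Xu (2021, Section 6) leave the limit of the OGP posterior open.

We ask whether projected calibration could be replaced by some KO model, and how exactly it differs from the OGP. Our results are as follows.

a) **Impossibility:** If the model outputs form a nonconvex set, no fixed KO model with a mean-zero discrepancy is consistent for both $\theta^*_\eta$ and $\eta$ at all physical systems. The covariance may depend arbitrarily on $\theta$ and on hyperparameters.

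b) **An exact identity:** The OGP chooses at random among the stationary points of the loss, with explicit weights that the data never update. Projected calibration results from keeping the global minimum and dividing out its weight.

c) **The limit of the OGP posterior:** We obtain its total variation limit and a necessary and sufficient condition for consistency. It can be inconsistent for a perfect model, and can converge to a wrong point when the loss is unimodal.

d) **Two explicit posteriors:** The projected posterior has a closed form up to an exponentially small error. A KO model whose covariance depends on $n$ attains the efficient BvM limit together with the optimal rate for $\eta$.

Section 2 sets up the problem, and Section 3 states results a)–c). Section 4 treats d), Section 5 gives examples, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

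## 2 Problem Formulation

### 2.1 Background

We use the sampling model of Xie and Xu (2021). The $x_i$ are independent and uniform on $\Omega=[0,1]^p$, and the $e_i$ are independent $\mathrm N(0,\sigma^2)$ variables, independent of the design. The true system is $\eta_0$, and $\mathcal D_n$ denotes the data. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and apply inner products entrywise to vectors and matrices. The Sobolev space of order $\beta$ is $H^\beta$, and $\phi(\cdot;G)$ is the $\mathrm N(0,G)$ density.

Let $\Theta\subset\mathbb R^q$ be compact. Put $y_\theta=y^s(\cdot,\theta)$ and $K=\{y_\theta:\theta\in\Theta\}$. Denote the gradient and Hessian in $\theta$ by $\dot y_\theta$ and $\ddot y_\theta$, and set $W_\theta=\langle\dot y_\theta,\dot y_\theta^{\mathrm T}\rangle$. The loss, its negative gradient and its Hessian are

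$$\ell_\eta(\theta)=\tfrac12\|\eta-y_\theta\|^2,\qquad S_\eta(\theta)=\langle\eta-y_\theta,\dot y_\theta\rangle,\qquad J_\eta(\theta)=W_\theta-\langle\eta-y_\theta,\ddot y_\theta\rangle .$$

Let $Z(\eta)=\{\theta\in\Theta:S_\eta(\theta)=0\}$ be the set of stationary points. A stationary point is *nondegenerate* if $\det J_\eta(\theta)\ne0$. We call $\eta$ *regular* if its minimizer $\theta^*_\eta$ is unique, interior and nondegenerate. We abbreviate $\theta^*_{\eta_0}$ to $\theta_0^*$.

Let $\Pi=\mathrm{GP}(0,\tau^2\Psi_\alpha)$, where $\Psi_\alpha$ is a Matérn covariance with $\alpha>p/2$. Its covariance operator $C$ has eigenpairs $(\lambda_j,\psi_j)$. Its reproducing kernel Hilbert space $\mathbb H$ is $H^m$ with an equivalent norm, where $m=\alpha+p/2$. The *projected prior* is the law of $(\theta_\eta^*,\eta)$ under $\Pi$. We write $\Pi(\cdot\mid\mathcal D_n)=\mathrm N(\tilde\eta,\Sigma_n)$ and

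$$H_\theta=\langle\dot y_\theta,C\dot y_\theta^{\mathrm T}\rangle,\qquad G_n(\theta)=\langle\dot y_\theta,\Sigma_n\dot y_\theta^{\mathrm T}\rangle .$$

Conditioning a Gaussian law on a linear constraint always means the usual Gaussian regression formula.

### 2.2 Priors of Kennedy–O'Hagan Type

A prior on $(\theta,\eta)$ is *of KO type* if, given $\theta$, the discrepancy $\delta=\eta-y_\theta$ is a mixture of continuous mean-zero Gaussian processes. The law of $\theta$ is arbitrary. The covariances and the mixing law may depend on $\theta$, but not on $n$ or the data.

The OGP prior $Q_{\mathrm O}$ is an example. It draws $\theta$ from a density $\varpi$, and then draws $\delta$ from $\Pi$ conditioned on $\langle\delta,\dot y_\theta\rangle=0$.

Define the excess loss $\Delta(\theta,\eta)=\ell_\eta(\theta)-\min_\Theta\ell_\eta$. It is Lipschitz in $\eta$ with constant $\operatorname{diam}K$. The posterior under a prior $Q$ is *consistent at* $\eta_0$ if, for every $\epsilon>0$,

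$$Q\{\|\eta-\eta_0\|+\Delta(\theta,\eta_0)>\epsilon\mid\mathcal D_n\}\to0\quad\text{in probability}.$$

Since $\Delta(\theta^*_\eta,\eta_0)\le\operatorname{diam}(K)\|\eta-\eta_0\|$, projected calibration is consistent wherever Gaussian process regression is, whether or not the best fit is unique.

## 3 Theoretical Properties

Except in the first assertion of Theorem 1, we assume the following.

- **B1** $\Theta$ is convex with nonempty interior. The map $\theta\mapsto y_\theta$ is injective on $\Theta$. On a neighborhood of $\Theta$ it is $C^1$ into $\mathbb H$ and $C^2$ into $L_2$.
- **B2** $W_\theta$ is positive definite on $\Theta$.
- **B3** $\varpi$ is continuous and positive on $\Theta$.

Condition B2 makes $H_\theta$ invertible, as the OGP covariance formula requires. In Theorems 3–5 and their corollaries we also assume $\eta_0\in H^\beta$ for some $\beta\in(p/2,\alpha]$. This covers the class considered by Xie and Xu (2021), and $\Pi$-almost every function.

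Call $\eta^\dagger\in L_2$ a *tie* if it has at least two nearest points in $K$. A compact subset of a Hilbert space with no ties is convex (Deutsch, 2001, Chapter 12), so ties exist whenever $K$ is nonconvex.

**Theorem 1 (Impossibility).** *Let $y^s$ be continuous and let $\eta^\dagger$ be a tie. Let $Q$ be of KO type, and let $\mathcal F$ be a Borel class of continuous functions that is dense in $L_2$ and satisfies $Q(\eta\in\mathcal F)=1$. Then every $L_2$-neighborhood of $\eta^\dagger$ contains some $\eta_0\in\mathcal F$ at which the posterior is inconsistent.*

*If B1 holds and $\ell_{\eta^\dagger}$ has exactly two minimizers, both interior and nondegenerate, then $\eta_0$ can be chosen regular.*

The reason is that a KO prior which allows a discrepancy $\delta$ also allows $t\delta$ for $t>1$. Near a tie, a slight enlargement of $\delta$ makes another parameter fit better.

We next compare the projected prior with the OGP. Let

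$$U(\theta,\eta)=\sum_j\lambda_j^{-1}\langle\eta,\psi_j\rangle\langle y_\theta,\psi_j\rangle$$

when the series converges, and let $U=0$ otherwise. The series converges $\Pi$-almost surely, and equals $\langle\eta,y_\theta\rangle_{\mathbb H}$ for $\eta\in\mathbb H$. Define

$$w(\theta,\eta)=\varpi(\theta)\,\frac{\det(2\pi H_\theta)^{1/2}}{|\det J_\eta(\theta)|}\,\exp\Big\{U(\theta,\eta)-\tfrac12\|y_\theta\|_{\mathbb H}^2\Big\}.\tag{3.1}$$

**Theorem 2 (Exact Identity).** *Let $\Pi_\theta$ be $\Pi$ conditioned on $S_\eta(\theta)=0$.*

*(a) For $\theta$ in the interior of $\Theta$, the projected prior equals*

$$\phi(\langle y_\theta,\dot y_\theta\rangle;H_\theta)\;\mathbf 1\{\theta=\theta^*_\eta\}\,\det J_\eta(\theta)\;\Pi_\theta(d\eta)\,d\theta .$$

*(b) For every Borel $F\ge0$,*

$$\int F\,dQ_{\mathrm O}=\int\sum_{\theta\in Z(\eta)}F(\theta,\eta)\,w(\theta,\eta)\,\Pi(d\eta).$$

*(c) For every $n$ and every design, the OGP posterior of $\theta$ given $\eta$ is the distribution on $Z(\eta)$ with probabilities proportional to $w(\cdot,\eta)$. On the interior of $\Theta$, the projected posterior is proportional to $\mathbf 1\{\theta=\theta^*_\eta\}\,w^{-1}\,Q_{\mathrm O}(\cdot\mid\mathcal D_n)$.*

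For a nondegenerate interior point $\theta_k\in Z(\eta_0)$, put $J_k=J_{\eta_0}(\theta_k)$ and

$$\mathcal N_n(\theta_k)=\mathrm N\Big(\theta_k+J_k^{-1}\frac1n\sum_{i=1}^ne_i\dot y_{\theta_k}(x_i),\ \frac{\sigma^2}{n}J_k^{-1}W_{\theta_k}J_k^{-1}\Big).$$

For regular $\eta_0$, the law $\mathcal N_n(\theta^*_0)$ is the efficient BvM limit of Xie and Xu (2021), whose matrix $\mathbf V_0$ is $2J_{\eta_0}(\theta_0^*)$.

**Theorem 3 (Limit of the OGP Posterior).** *There is a class $\mathcal E\supset\mathbb H$ of $\Pi$-probability one for which the following holds. Suppose that $Z(\eta_0)$ is nonempty and lies in the interior of $\Theta$.*

*(a) If all stationary points $\theta_1,\dots,\theta_r$ are nondegenerate, then*

$$\Big\|Q_{\mathrm O}(\theta\in\cdot\mid\mathcal D_n)-\sum_{k=1}^rw_{nk}\,\mathcal N_n(\theta_k)\Big\|_{\mathrm{TV}}=o_P(1),$$

*where the weights sum to one and*

$$w_{nk}\propto\varpi(\theta_k)\frac{\det(H_{\theta_k})^{1/2}}{|\det J_k|}\exp\Big\{-\tfrac12\|\tilde\eta-y_{\theta_k}\|^2_{\mathbb H}\Big\}.$$

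*(b) If in addition $\eta_0\in\mathcal E$, then $w_{nk}\to w(\theta_k,\eta_0)/\sum_lw(\theta_l,\eta_0)>0$ in probability for every $k$.*

*(c) If $\eta_0\in\mathcal E$ and some stationary point is degenerate, then every neighborhood of the set of degenerate stationary points has posterior probability tending to one.*

**Corollary 1 (Consistency of the OGP).** *Let $\eta_0\in\mathcal E$ be regular, with no stationary point on $\partial\Theta$. The OGP posterior is consistent at $\eta_0$ if and only if $Z(\eta_0)=\{\theta_0^*\}$. In that case it satisfies the efficient BvM theorem.*

**Remark 1 (The weights).** For $\eta_0\in\mathbb H$, the exponential factor in the limiting weights is proportional to $\exp\{-\frac12\|\eta_0-y_{\theta_k}\|_{\mathbb H}^2\}$. The value of the $L_2$ loss does not appear. Thus the kernel-dependent criterion that Tuo and Wu (2016) found in the original KO method still governs the choice among stationary points.

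## 4 Computational Strategies

### 4.1 A Closed Form for the Projected Posterior

Xie and Xu (2021) either solve an optimization problem for each posterior draw or linearize the projection. Both steps can be avoided. Define

$$\rho_n(\theta)=\phi\big(S_{\tilde\eta}(\theta);G_n(\theta)\big)\ \mathbb E_\Pi\big[\det J_\eta(\theta)\mid S_\eta(\theta)=0,\ \mathcal D_n\big].\tag{4.1}$$

The matrix $J_\eta(\theta)$ is affine in $\eta$. The expectation is therefore an explicit polynomial in Gaussian means and covariances. For $q=1$, direct differentiation gives

$$\rho_n(\theta)=\frac{d}{d\theta}\,\Phi\Big(-\frac{S_{\tilde\eta}(\theta)}{\sqrt{G_n(\theta)}}\Big),$$

where $\Phi$ is the standard normal distribution function. A credible interval then requires only two scalar equations to be solved.

Signed counts of stationary points are a classical device. They underlie the estimator densities of Pázman (1984) and Skovgaard (1990), and the Euler characteristic approximation studied by Taylor, Takemura and Adler (2005). Here they give the following bound.

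**Theorem 4 (Exponential Accuracy).** *Let $\eta_0$ be regular. Let $B$ be a compact neighborhood of $\theta_0^*$ in the interior of $\Theta$ that contains no other point of $Z(\eta_0)$. Let $d$ be the largest radius such that every $\eta$ with $\|\eta-\eta_0\|<d$ has a unique minimizer and satisfies $Z(\eta)\cap B=\{\theta_\eta^*\}$. Then $d>0$, and*

$$\sup_A\Big|\Pi(\theta_\eta^*\in A\mid\mathcal D_n)-\int_{A\cap B}\rho_n(\theta)\,d\theta\Big|\le\exp\Big\{-n\Big(\frac{d^2}{2\sigma^2}-o_P(1)\Big)\Big\}.$$

The proof also covers a data-dependent $B$ lying between two such neighborhoods, with the smaller of their two radii. A small ball about a consistent estimate is an example.

**Corollary 2 (BvM in Total Variation).** *If $\eta_0$ is regular, then $\|\Pi(\theta^*_\eta\in\cdot\mid\mathcal D_n)-\mathcal N_n(\theta_0^*)\|_{\mathrm{TV}}=o_P(1)$.*

Xie and Xu state this conclusion, but their argument through moment generating functions establishes weak convergence. The density (4.1) supplies total variation convergence under our conditions.

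### 4.2 An Efficient Gaussian Discrepancy Prior

Theorem 1 does not apply to priors that change with $n$. Let $C_\kappa=(C^{-1}+\kappa I)^{-1}$, the covariance of the scaled Gaussian process of Gu and Wang (2018). Let $Q_\kappa$ be the OGP prior built from $C_\kappa$ in place of $C$. This is a Bayesian counterpart of the penalty used by Wang (2022). Under $Q_\kappa$, the marginal prior of $\theta$ is exactly $\varpi$, and the responses are multivariate normal given $\theta$ and the design.

**Theorem 5 (Efficiency of the Scaled OGP).** *Let $\eta_0$ be regular and take $\kappa_n=\sqrt n/\log n$. Then*

$$\|Q_{\kappa_n}(\theta\in\cdot\mid\mathcal D_n)-\mathcal N_n(\theta_0^*)\|_{\mathrm{TV}}=o_P(1).$$

*Moreover, for every $M_n\to\infty$,*

$$Q_{\kappa_n}\big(\|\eta-\eta_0\|>M_nn^{-\beta/(2\alpha+p)}\mid\mathcal D_n\big)=o_P(1).$$

Nothing is assumed about the other stationary points. For $\beta=\alpha$, the rate for $\eta$ is the minimax rate.

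## 5 Examples

### 5.1 A Phase Parameter

Let $y_\theta(x)=\sqrt2\cos(2\pi x-\theta)$, with $\Theta=[-1,4]$ and $\varpi$ uniform. Suppose that $\eta_0\in\mathbb H$ satisfies $\langle\eta_0,y_0\rangle=1$ and $\langle\eta_0,\dot y_0\rangle=0$. The loss is a constant minus $\cos\theta$, so $0$ is the best fit and $\pi$ is the worst. Since $y_\pi=-y_0$ and $H_\pi=H_0$, Theorem 3 gives the worst fit the limiting OGP mass

$$\big[1+\exp\{2\langle\eta_0,y_0\rangle_{\mathbb H}\}\big]^{-1}.$$

This is positive even for the perfect model $\eta_0=y_0$. It tends to $1/2$ as $\tau\to\infty$, so a vague discrepancy prior makes the best and worst fits equally probable.

The mass can also be arbitrarily close to one. Take $\alpha=3/2$, so that $\Psi_\alpha(x,x')=(1+c|x-x'|)e^{-c|x-x'|}$. For $g\in L_2$, the function $Cg$ extends to a $C^3$ function of the form $(a+bx)e^{-cx}$ on $x\ge1$. Hence $(d/dx+c)^2Cg$ vanishes together with its derivative at $x=1$. A nonzero sinusoid cannot do this, so $y_0$ is not in the range of $C$. The functionals $\langle\cdot,y_0\rangle$, $\langle\cdot,\dot y_0\rangle$ and $\langle\cdot,y_0\rangle_{\mathbb H}$ are thus linearly independent on $\mathbb H$. A polynomial $\eta_0$ can therefore meet the two constraints and make the third functional arbitrarily negative.

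### 5.2 A Unimodal Loss

Let $u_1,u_2$ be orthonormal polynomials, and let $y_\theta=\theta u_1+\theta^2u_2$ on $\Theta=[-2,2]$. For $\eta_0=\frac12u_1+\frac54u_2$,

$$S_{\eta_0}(\theta)=-2(\theta-1)(\theta+\tfrac12)^2 .$$

The loss decreases strictly up to $\theta_0^*=1$ and increases afterwards. By Theorem 3(c), the OGP posterior nevertheless converges to the point mass at $-1/2$.

In the same model, $\eta^\dagger=u_2$ has exactly two minimizers, $\pm2^{-1/2}$, and both are nondegenerate. The second assertion of Theorem 1 therefore applies.

### 5.3 Configuration 2 of Xie and Xu

Here $y_\theta(x)=\sin(5\theta x)+5x$, $\Theta=[0,3]$ and $\eta_0(x)=5x\cos(15x/2)+5x$, with $\theta_0^*\approx1.877$. Elementary integration shows that $S_{\eta_0}$ is approximately $3.3$, $-4.0$, $4.5$ and $1.4$ at $\theta=0$, $0.7$, $1.5$ and $3$. There are thus at least two further stationary points, and Corollary 1 shows that the OGP is inconsistent. We have not evaluated their weights. A Markov chain with local proposals may miss them in any case, because the components are separated by regions of exponentially small density.

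## 6 Conclusion and Discussion

The OGP imposes the first-order condition for the best fit. The projected prior imposes the global condition, which confines the discrepancy to the convex set

$$\{\delta:\ 2\langle\delta,y_{\theta'}-y_\theta\rangle\le\|y_{\theta'}-y_\theta\|^2\ \text{for all }\theta'\in\Theta\}.$$

Theorem 1 shows that no fixed choice of covariance replaces this truncation, and Theorem 3 measures the effect of omitting it. One can retain a Gaussian discrepancy by letting its covariance depend on $n$, as in Theorem 5.

The proof of Theorem 1 uses only that the conditional support of $\delta$ is a cone, so it covers many non-Gaussian priors as well. It does not cover arbitrary discrepancy means. Theorems 2–5 keep $\sigma$ and the Matérn hyperparameters fixed and ignore emulation error. Estimating the hyperparameters may change the weights in Theorem 3, and we have not determined how.

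---

# APPENDIX

## A Auxiliary Results

The first lemma is a Kac–Rice formula (see Azaïs and Wschebor, 2009). We prove it because we need arbitrary measurable weights.

**Lemma 1.** *Let $\mu=\mathrm N(\bar\eta,\Sigma)$ on $L_2$, with $\Sigma$ injective. Put $G_\theta=\langle\dot y_\theta,\Sigma\dot y_\theta^{\mathrm T}\rangle$, and let $\mu_\theta$ be $\mu$ conditioned on $S_\eta(\theta)=0$. For Borel $F\ge0$,*

$$\int\sum_{\theta\in Z(\eta)}F(\theta,\eta)\,\mu(d\eta)=\int_\Theta\phi(S_{\bar\eta}(\theta);G_\theta)\int F(\theta,\eta)\,|\det J_\eta(\theta)|\,\mu_\theta(d\eta)\,d\theta.\tag{A.1}$$

*For $\mu$-almost every $\eta$, the minimizer is unique, and $Z(\eta)$ is a finite set of nondegenerate interior points.*

*Proof.* Fix $\theta_1\in\Theta$ and put $k=G_{\theta_1}^{-1/2}\Sigma\dot y_{\theta_1}$. Gaussian regression gives $\eta=\eta'+k^{\mathrm T}z$, where $z\sim\mathrm N(0,I_q)$ is independent of $\eta'$. The matrix $M_\theta=\langle\dot y_\theta,k^{\mathrm T}\rangle$ is invertible on a neighborhood $O$ of $\theta_1$. By compactness, it suffices to treat $F$ vanishing for $\theta\notin O\cap\Theta$.

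On $O$, the equation $S_\eta(\theta)=0$ is equivalent to $z=\chi(\theta)$, where $\chi(\theta)=-M_\theta^{-1}S_{\eta'}(\theta)$. Put $\eta_\theta=\eta'+k^{\mathrm T}\chi(\theta)$. Differentiating $S_{\eta_\theta}(\theta)=0$ gives $D\chi(\theta)=M_\theta^{-1}J_{\eta_\theta}(\theta)$. By the area formula for the $C^1$ map $\chi$, the left side of (A.1) equals

$$\int_O\mathbb E_{\eta'}\Big[F(\theta,\eta_\theta)\,|\det J_{\eta_\theta}(\theta)|\,\frac{\phi(\chi(\theta);I)}{|\det M_\theta|}\Big]d\theta .$$

Now fix $\theta$ and put $z_u=\chi(\theta)+M_\theta^{-1}u$. The measures

$$f\mapsto\mathbb E_{\eta'}\big[f(\eta'+k^{\mathrm T}z_u)\,\phi(z_u;I)\big]/|\det M_\theta|,\qquad u\in\mathbb R^q,$$

disintegrate $\mu$ along $S_\eta(\theta)=u$ with respect to $du$. They are weakly continuous in $u$. So is the disintegration given by Gaussian regression, and the two therefore agree at $u=0$. This proves (A.1).

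Taking for $F$ the indicator of $\{\det J_\eta(\theta)=0\}\cup\{\theta\in\partial\Theta\}$ shows that almost surely no stationary point is degenerate or on the boundary. The compact set $Z(\eta)$ is then discrete, and hence finite.

Finally, a continuous Gaussian process on a compact metric space whose increments have nonzero variance has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Apply this to $\langle\eta,y_\theta\rangle-\frac12\|y_\theta\|^2$. ∎

In Lemmas 2 and 3, let $0\le\kappa=\kappa_n=o(\sqrt n)$, and let $\tilde\eta$, $\Sigma_n$ and $G_n$ refer to the prior $\mathrm N(0,C_\kappa)$. Its reproducing kernel inner product is $\langle u,v\rangle_\kappa=\langle u,v\rangle_{\mathbb H}+\kappa\langle u,v\rangle$. Let $T_nv$ be the posterior mean computed from the responses $v(x_1),\dots,v(x_n)$. Let $\mathbb P_n$ be the empirical measure of the design, and put $\gamma=\sigma^2/n$ and $h=n^{-1/(2m)}$.

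**Lemma 2.**

*(a) $\|\Sigma_n\|_{\mathrm{op}}=(1+o_P(1))\gamma$ and $\operatorname{tr}\Sigma_n=O_P(h^{2\alpha})$. Also $G_n(\theta)/\gamma\to W_\theta$ uniformly on $\Theta$, in probability.*

*(b) Uniformly for $v$ in a compact subset of $\mathbb H$, the residual $u=v-T_nv$ satisfies $\mathbb P_nu^2+\|u\|^2+\gamma\|u\|_{\mathbb H}^2=o_P(\gamma)$.*

*(c) $\|\tilde\eta-\eta_0\|=O_P(h^\beta)$ and $\|\tilde\eta\|_{\mathbb H}=O_P(h^{\beta-m})$. For each $g\in\mathbb H$,*

$$\langle\tilde\eta-\eta_0,g\rangle=\frac1n\sum_ie_ig(x_i)+o_P(n^{-1/2}).$$

*Proof.* Define

$$a_n(u,v)=\mathbb P_n(uv)+\gamma\langle u,v\rangle_\kappa,\qquad a(u,v)=\langle u,v\rangle+\gamma\langle u,v\rangle_{\mathbb H},$$

and $\|u\|_*^2=\|u\|^2+h^{2\beta}\|u\|_{H^\beta}^2$. The Sobolev interpolation inequalities give $\|u\|_\infty\lesssim h^{-p/2}\|u\|_*$ on $H^\beta$, and $\|u\|_*^2\lesssim a(u,u)$ on $\mathbb H$.

We use the following consequence of Oliveira (2010, Lemma 1 and the comments after it). If $\xi_i$ are i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le M$, $\|\mathbb E\,\xi_1\otimes\xi_1\|_{\mathrm{op}}\le1$ and $M^2\log n/n\to0$, then

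$$\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|_{\mathrm{op}}=O_P\big(M\sqrt{\log n/n}\big).$$

Apply this to the representers of evaluation at $x_i$ in $(H^\beta,\|\cdot\|_*)$. Uniformly in $u$ and $v$,

$$|\mathbb P_n(uv)-\langle u,v\rangle|\le O_P\big(h^\alpha\sqrt{\log n}\big)\|u\|_*\|v\|_* .\tag{A.2}$$

In particular, $a_n(u,u)=(1+o_P(1))\,a(u,u)$ uniformly on $\mathbb H$.

(a) The squared Cameron–Martin norm of the posterior is $a_n(v,v)/\gamma$. Uniformly in $g$, it follows that

$$\langle g,\Sigma_ng\rangle=\gamma\sup_{v}\frac{\langle g,v\rangle^2}{a_n(v,v)}=(1+o_P(1))\,\gamma\,\langle g,C(C+\gamma)^{-1}g\rangle .$$

The contractions $C(C+\gamma)^{-1}$ converge to the identity uniformly on compact sets. Their traces are $O(h^{-p})$, because $\lambda_j\lesssim j^{-2m/p}$ (Edmunds and Triebel, 1996). This gives (a).

(b) The normal equations give $a_n(u,u)=\gamma\langle v,u\rangle_\kappa$. Fix $\epsilon>0$. Truncating the eigenexpansion of $v$ shows that $|\langle v,u\rangle_{\mathbb H}|\le\epsilon\|u\|_{\mathbb H}+c_\epsilon\|u\|$ on the compact set. Hence

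$$a_n(u,u)\lesssim(\epsilon\sqrt\gamma+c_\epsilon\gamma+\kappa\gamma)\,a(u,u)^{1/2}.$$

Since $\kappa\gamma=o(\sqrt\gamma)$ and $\epsilon$ is arbitrary, (b) follows.

(c) Extend $\eta_0$ to $\mathbb R^p$ and truncate its Fourier transform at $1/h$. This gives $f\in\mathbb H$ with $\|f-\eta_0\|_*\lesssim h^\beta$ and $\|f\|_{\mathbb H}\lesssim h^{\beta-m}$. The normal equations read

$$a_n(\tilde\eta-f,u)=\frac1n\sum_ie_iu(x_i)+\mathbb P_n[(\eta_0-f)u]-\gamma\langle f,u\rangle_\kappa .$$

The first functional on the right has expected squared dual norm, with respect to $a$, equal to $\gamma\sum_j\lambda_j/(\lambda_j+\gamma)\lesssim h^{2\alpha}$. The other two have dual norm $O_P(h^\beta)$, by (A.2) and the choice of $f$. Taking $u=\tilde\eta-f$ gives $\|\tilde\eta-\eta_0\|_*=O_P(h^\beta)$ and $\|\tilde\eta\|_{\mathbb H}=O_P(h^{\beta-m})$.

The normal equations also give

$$\mathbb P_n[(\tilde\eta-\eta_0)g]=\frac1n\sum_ie_ig(x_i)-\gamma\langle\tilde\eta,g\rangle_\kappa .$$

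The last term is $o_P(n^{-1/2})$. By (A.2), replacing $\mathbb P_n$ by the integral costs $O_P(h^{\alpha+\beta}\sqrt{\log n})$. This is $o_P(n^{-1/2})$ because $\alpha+\beta>m$. ∎

**Lemma 3.** *Let $\theta_1$ be an interior point of $\Theta$ belonging to $Z(\eta_0)$, and let $f_n(\theta)=b_n(\theta)\,\phi(s_n(\theta);G_n(\theta))$. Assume that*

$$\sup_\Theta|s_n-S_{\tilde\eta}|=o_P(n^{-1/2}),\qquad\sup_\Theta|b_n(\theta)|e^{-\sqrt n|\theta-\theta_1|}=O_P(1).$$

*Assume also that $b_n(\theta_1+t/\sqrt n)\to b>0$ in probability, uniformly for bounded $t$. Then the following hold in probability.*

*(i) $\int_A|f_n|\to0$ for each compact $A\subset\Theta\setminus Z(\eta_0)$.*

*(ii) If $\theta_1$ is nondegenerate and $B$ is a sufficiently small ball about it, then the total variation norm of $f_n\mathbf 1_B\,d\theta-b|\det J_1|^{-1}\mathcal N_n(\theta_1)$ tends to zero.*

*(iii) If $\theta_1$ is degenerate and $b_n\ge0$, then $\int_Bf_n\to\infty$ for every ball $B\subset\Theta$ about it.*

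*Proof.* By Lemma 2(c), $S_{\tilde\eta}\to S_{\eta_0}$ and $J_{\tilde\eta}\to J_{\eta_0}$ uniformly. On $A$, therefore, $|s_n|$ is bounded away from zero with probability tending to one. Lemma 2(a) gives $|f_n|\le O_P(n^{q/2})\exp\{O(\sqrt n)-cn\}$ there, which proves (i).

Put $J_1=J_{\eta_0}(\theta_1)$ and $X_n=n^{-1/2}\sum_ie_i\dot y_{\theta_1}(x_i)=O_P(1)$. We have $S_{\tilde\eta}(\theta_1)=\langle\tilde\eta-\eta_0,\dot y_{\theta_1}\rangle$ and $DS_{\tilde\eta}=-J_{\tilde\eta}$. Lemma 2 then gives, uniformly for bounded $t$,

$$n^{-q/2}f_n(\theta_1+t/\sqrt n)=b\,\phi(X_n-J_1t;\sigma^2W_{\theta_1})+o_P(1).\tag{A.3}$$

If $J_1$ is invertible, choose $B$ so that $\sup_B\|J_{\tilde\eta}-J_1\|\le1/(2\|J_1^{-1}\|)$ with probability tending to one. On $B$ we then have $\sqrt n|s_n|\ge c|t|-O_P(1)$. With arbitrarily high probability, the left side of (A.3) is thus bounded in absolute value by an integrable function $M\exp\{|t|-c'(|t|-M)_+^2\}$. This proves (ii).

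If $J_1$ is singular, the main term in (A.3) is positive and constant along $\ker J_1$. Its integral over $|t|\le R$ tends to infinity with $R$, uniformly for bounded $X_n$. This proves (iii). ∎

## B Proof of Theorem 1

For the first assertion, let $\mathcal U$ be an open $L_2$-ball about $\eta^\dagger$. For the second, let $\mathcal U$ be the set of regular points of such a ball. This set is also open, because $\eta\mapsto\ell_\eta$ is continuous into $C^2(\Theta)$.

**Step 1: Enlarging the discrepancy.** Let $\theta_1$ be any minimizer for $\eta^\dagger$, and put $\eta_t=y_{\theta_1}+t(\eta^\dagger-y_{\theta_1})$. Let $y_{\theta_2}\ne y_{\theta_1}$ be another nearest point, and set $v=y_{\theta_2}-y_{\theta_1}$. The tie gives $2\langle\eta^\dagger-y_{\theta_1},v\rangle=\|v\|^2$. Hence

$$\Delta(\theta_1,\eta_t)\ge\ell_{\eta_t}(\theta_1)-\ell_{\eta_t}(\theta_2)=\tfrac12(t-1)\|v\|^2>0\qquad(t>1).\tag{B.1}$$

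We claim that $\eta_t\in\mathcal U$ for $t>1$ close to one. This is clear in the first case. In the second case, all minimizers of $\ell_{\eta_t}$ lie in two small balls about $\theta_1$ and $\theta_2$ on which its Hessian is positive definite. The point $\theta_1$ remains stationary, so it minimizes the loss on its ball. By (B.1), the global minimizer lies in the other ball, where it is unique and nondegenerate. In both cases, $\eta^\dagger$ belongs to the closure of $\mathcal U$.

**Step 2: What consistency implies for the prior.** Suppose that the posterior is consistent at every point of $\mathcal U\cap\mathcal F$. We use the joint distribution, as in Doob's consistency theorem. Draw $\eta_0$ from the prior, generate the data, and draw $(\theta,\eta)$ from the posterior. Then $(\theta,\eta)\sim Q$ for every $n$.

On $\{\eta_0\in\mathcal U\}$, dominated convergence shows that $\|\eta-\eta_0\|$ and $\Delta(\theta,\eta_0)$ tend to zero in probability. By the Lipschitz property, so does $\Delta(\theta,\eta)$. Since $\eta$ and $\eta_0$ have the same law and $\mathcal U$ is open,

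$$P(\eta\in\mathcal U,\ \eta_0\notin\mathcal U)=P(\eta_0\in\mathcal U,\ \eta\notin\mathcal U)\to0 .$$

It follows that

$$Q\{\eta\in\mathcal U,\ \Delta(\theta,\eta)>0\}=0.\tag{B.2}$$

Consistency and the density of $\mathcal F$ also imply that every nonempty open subset of $\mathcal U$ has positive prior probability.

**Step 3: Contradiction.** Let $\mathcal S_\theta$ be the $L_2$-support of $\delta$ given $\theta$. The support of a centered Gaussian measure is a linear space. Thus an open set $O$ has positive conditional probability exactly when $tO$ does, and $t\mathcal S_\theta=\mathcal S_\theta$ for $t>0$. By (B.2), for almost every $\theta$,

$$\delta\in\mathcal S_\theta\ \text{ and }\ y_\theta+\delta\in\mathcal U\quad\Longrightarrow\quad\Delta(\theta,y_\theta+\delta)=0.\tag{B.3}$$

By Step 2, we can choose parameters $\vartheta_k$ satisfying (B.3), and $\delta_k\in\mathcal S_{\vartheta_k}$, such that $y_{\vartheta_k}+\delta_k$ lies in $\mathcal U$ and tends to $\eta^\dagger$. Along a subsequence, $\vartheta_k\to\theta_1$. By (B.3), $\theta_1$ is a minimizer for $\eta^\dagger$.

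Fix $t>1$ with $\eta_t\in\mathcal U$. Then $t\delta_k\in\mathcal S_{\vartheta_k}$ and $y_{\vartheta_k}+t\delta_k\to\eta_t$. Applying (B.3) and passing to the limit gives $\Delta(\theta_1,\eta_t)=0$. This contradicts (B.1). ∎

## C Proof of Theorem 2

Part (a) is Lemma 1 with $\mu=\Pi$ and with $F$ multiplied by $\mathbf 1\{\theta=\theta_\eta^*\}$. An interior minimizer is stationary and has $\det J_\eta\ge0$.

For (b), let $\nu_\theta$ be the law of $\eta$ given $\theta$ under $Q_{\mathrm O}$. It is $\mathrm N(y_\theta,C)$ conditioned on $S_\eta(\theta)=0$. By the Cameron–Martin theorem,

$$\mathrm N(y_\theta,C)(d\eta)=e^{U(\theta,\eta)-\|y_\theta\|_{\mathbb H}^2/2}\,\Pi(d\eta).$$

Disintegrate both sides along $S_\eta(\theta)=u$. The conditional laws at level $u$ are the translates of $\nu_\theta$ and $\Pi_\theta$ by $(C\dot y_\theta)^{\mathrm T}H_\theta^{-1}u\in\mathbb H$. This translation preserves convergence of the series for $U$ and changes $U$ by a linear function of $u$. The disintegrated identity holds for almost every $u$, so by continuity it holds at $u=0$:

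$$\phi(0;H_\theta)\,\nu_\theta(d\eta)=e^{U(\theta,\eta)-\|y_\theta\|_{\mathbb H}^2/2}\,\phi(\langle y_\theta,\dot y_\theta\rangle;H_\theta)\,\Pi_\theta(d\eta).\tag{C.1}$$

Under $\nu_\theta$, the determinant $\det J_\eta(\theta)=\det(W_\theta-\langle\delta,\ddot y_\theta\rangle)$ is a polynomial in a centered Gaussian vector. It is nonzero at the origin, and hence nonzero almost surely. Applying Lemma 1 to $Fw\mathbf 1\{\det J_\eta(\theta)\ne0\}$ and using (C.1) proves (b).

The likelihood depends on $(\theta,\eta)$ only through $\eta$. Multiplying (b) by it and normalizing proves (c). ∎

## D Proofs of Theorems 3 and 5 and Corollary 1

We treat $\kappa=0$ and $\kappa=\sqrt n/\log n$ together.

**Step 1: The marginal posterior.** Fix $\theta$, and first let $\delta\sim\mathrm N(0,C_\kappa)$ be unconstrained. By the reproducing property, the density of the responses is proportional, as a function of $\theta$, to

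$$\exp\big\{\langle\tilde\eta,y_\theta\rangle_\kappa-\tfrac12\langle T_ny_\theta,y_\theta\rangle_\kappa\big\}.$$

The vector $\langle\delta,\dot y_\theta\rangle$ has prior law $\mathrm N(0,H_{\kappa,\theta})$ and posterior law $\mathrm N(s_n(\theta),G_n(\theta))$, where

$$H_{\kappa,\theta}=\langle\dot y_\theta,C_\kappa\dot y_\theta^{\mathrm T}\rangle,\qquad s_n(\theta)=\langle\tilde\eta-T_ny_\theta,\dot y_\theta\rangle .$$

Conditioning this vector to vanish multiplies the marginal likelihood by the ratio of its posterior and prior densities at zero. This is the Savage–Dickey identity (Dickey, 1971). The posterior density of $\theta$ under $Q_\kappa$ is therefore proportional to

$$g_n(\theta)=\varpi(\theta)\det\{(1+\kappa)H_{\kappa,\theta}\}^{1/2}\,e^{\Lambda_n(\theta)+r_n(\theta)}\,\phi(s_n(\theta);G_n(\theta)),$$

where

$$\Lambda_n(\theta)=\langle\tilde\eta,y_\theta\rangle_\kappa-\tfrac12\|y_\theta\|_\kappa^2,\qquad r_n(\theta)=\tfrac12\langle y_\theta-T_ny_\theta,y_\theta\rangle_\kappa .$$

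By Lemma 2, uniformly on $\Theta$,

$$r_n=o_P(1),\qquad s_n-S_{\tilde\eta}=o_P(n^{-1/2}),\qquad\nabla\Lambda_n=O_P(h^{\beta-m}+\kappa)=o_P(\sqrt n).$$

The matrix $(1+\kappa)H_{\kappa,\theta}$ equals $H_\theta$ when $\kappa=0$, and converges uniformly to $W_\theta$ when $\kappa\to\infty$. Hence Lemma 3 applies to $e^{-\Lambda_n(\theta_k)}g_n$ at each interior stationary point $\theta_k$.

**Step 2: Theorem 3(a).** Take $\kappa=0$. Apply Lemma 3(ii) on disjoint balls about the $\theta_k$, and Lemma 3(i) elsewhere. This gives

$$g_n\,d\theta=\sum_ke^{\Lambda_n(\theta_k)}\,\varpi(\theta_k)\frac{\det(H_{\theta_k})^{1/2}}{|\det J_k|}\,\mathcal N_n(\theta_k)$$

up to a total variation error $o_P(\sum_ke^{\Lambda_n(\theta_k)})$. Normalizing proves (a).

**Step 3: Theorem 3(b).** Still with $\kappa=0$, let $\mathcal E$ be the class of $\eta_0\in\bigcup_{\beta>p/2}H^\beta$ such that

$$\langle\tilde\eta,y_\theta\rangle_{\mathbb H}\to U(\theta,\eta_0)\quad\text{in probability, for every }\theta\in\Theta.\tag{D.1}$$

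On this class, (b) follows from Step 2. It remains to show that $\mathcal E$ contains $\mathbb H$ and has prior probability one.

If $\eta_0\in\mathbb H$, the kriging formula gives

$$\langle\tilde\eta,y_\theta\rangle_{\mathbb H}=\langle T_n\eta_0,y_\theta\rangle_{\mathbb H}+\sigma^{-2}\sum_ie_i\,(y_\theta-T_ny_\theta)(x_i).$$

By Lemma 2(b), the first term tends to $\langle\eta_0,y_\theta\rangle_{\mathbb H}$. The second has conditional variance $\mathbb P_n(y_\theta-T_ny_\theta)^2/\gamma=o_P(1)$. Thus $\mathbb H\subset\mathcal E$.

Now draw $\eta_0\sim\Pi$. The Gaussian process $U(\cdot,\eta_0)$ has canonical metric $\|y_\theta-y_{\theta'}\|_{\mathbb H}\lesssim|\theta-\theta'|$, so it has a continuous version. By the Itô–Nisio and Fernique theorems, its series converges almost surely in $C(\Theta)$ to an integrable limit. Since its covariance with $\eta_0(x)$ is $y_\theta(x)$,

$$\mathbb E[U(\theta,\eta_0)\mid\mathcal D_n]=\langle\tilde\eta,y_\theta\rangle_{\mathbb H}.$$

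The infinite data sequence determines $\eta_0$ almost surely, because $n^{-1}\sum_iY_i\psi_j(x_i)\to\langle\eta_0,\psi_j\rangle$. Martingale convergence in $C(\Theta)$ and Fubini's theorem now give (D.1) for $\Pi$-almost every $\eta_0$.

**Step 4: Theorem 3(c).** Only finitely many stationary points lie outside an open neighborhood $O$ of the degenerate ones, since they form a compact discrete set. By (D.1), $\Lambda_n$ converges at every fixed point. Lemma 3(i)–(ii) then gives $\int_{\Theta\setminus O}g_n=O_P(1)$, while Lemma 3(iii) gives $\int_{\Theta\cap O}g_n\to\infty$. This proves (c).

**Step 5: The parameter in Theorem 5.** Take $\kappa=\sqrt n/\log n$, and let $B$ be a small ball about $\theta_0^*$. We have $h^{\beta-m}=o(\kappa)$, and the minimizer is unique. With probability tending to one, uniformly for $\theta\notin B$,

$$\Lambda_n(\theta)-\Lambda_n(\theta_0^*)=-\kappa\{\ell_{\tilde\eta}(\theta)-\ell_{\tilde\eta}(\theta_0^*)\}+O_P(h^{\beta-m})\le-c\kappa .$$

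Therefore $e^{-\Lambda_n(\theta^*_0)}\int_{\Theta\setminus B}g_n=O_P(n^{q/2}e^{-c\kappa})=o_P(1)$. Lemma 3(ii) gives the BvM assertion.

**Step 6: The physical system.** For either value of $\kappa$, the posterior of $\eta$ given $\theta$ is Gaussian. Its covariance is at most $\Sigma_n$, and its mean is

$$\tilde\eta+(y_\theta-T_ny_\theta)-(\Sigma_n\dot y_\theta)^{\mathrm T}G_n(\theta)^{-1}s_n(\theta).$$

For $|\theta-\theta_0^*|\le M/\sqrt n$, this mean is within $O_P(n^{-1/2})$ of $\tilde\eta$. Whenever the BvM assertion holds, Lemma 2(a) and (c) thus give contraction at rate $h^\beta=n^{-\beta/(2\alpha+p)}$. This completes Theorem 5.

Together with Theorem 3(a), it also proves sufficiency in Corollary 1. Necessity follows from Theorem 3(b) if all stationary points are nondegenerate, and from Theorem 3(c) otherwise. ∎

## E Proofs of Theorem 4 and Corollary 2

Here $\kappa=0$. The loss $\ell_{\eta_0}$ has a positive definite Hessian near its unique minimizer, and a nonzero gradient on the rest of $B$. These properties persist under small $C^2$ perturbations, so $d>0$.

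Apply Lemma 1 to the posterior, separately for the two signs of the determinant. This gives

$$\int_{A\cap B}\rho_n\,d\theta=\mathbb E_\Pi\Big[\sum_{\theta\in Z(\eta)\cap A\cap B}\operatorname{sgn}\det J_\eta(\theta)\ \Big|\ \mathcal D_n\Big].$$

When $\|\eta-\eta_0\|<d$, the sum almost surely equals $\mathbf 1\{\theta_\eta^*\in A\}$. The error in Theorem 4 is therefore at most

$$R_n=\mathbb E_\Pi\big[(1+\#Z(\eta))\,\mathbf 1\{\|\eta-\eta_0\|\ge d\}\mid\mathcal D_n\big].$$

Fix $\epsilon\in(0,1)$ and put $t=(1-\epsilon)/(2\|\Sigma_n\|_{\mathrm{op}})$. Tilting the posterior by $\exp(t\|\eta-\tilde\eta\|^2)$ gives the law $\mathrm N(\tilde\eta,\Sigma')$, where

$$\Sigma'=\Sigma_n(I-2t\Sigma_n)^{-1},\qquad\Sigma_n\preceq\Sigma'\preceq\Sigma_n/\epsilon .$$

By Lemma 2(a), the normalizing constant satisfies

$$\det(I-2t\Sigma_n)^{-1/2}\le\exp(t\operatorname{tr}\Sigma_n/\epsilon)=e^{o_P(n)}.$$

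Under the tilted law, the density of $S_\eta(\theta)$ is $O_P(n^{q/2})$ uniformly in $\theta$. Given $S_\eta(\theta)=0$, the mean of $\eta$ is $O_P(1)$ in $L_2$, again uniformly, and its covariance is at most $\Sigma'$. Lemma 1 then shows that the tilted expectation of $\#Z(\eta)$ is $O_P(n^{q/2})$. Consequently,

$$R_n\le\exp\big\{-t\,(d-\|\tilde\eta-\eta_0\|)_+^2+o_P(n)\big\}=\exp\Big\{-(1-\epsilon)\frac{nd^2}{2\sigma^2}+o_P(n)\Big\}.$$

Letting $\epsilon\to0$ proves Theorem 4.

For Corollary 2, the conditional law of $\eta$ in (4.1) has mean $\tilde\eta-(\Sigma_n\dot y_\theta)^{\mathrm T}G_n(\theta)^{-1}S_{\tilde\eta}(\theta)$ and covariance at most $\Sigma_n$. The expected determinant is thus $O_P(1)$ uniformly on $\Theta$. It tends to $\det J_{\eta_0}(\theta_0^*)$ uniformly for $|\theta-\theta_0^*|\le M/\sqrt n$. Apply Lemma 3(ii) to $\rho_n$, and Theorem 4 to the same ball. ∎
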